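# On the support of the solution of an optimal recovery problem of infinite order: a criterion of Denjoy–Carleman type

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G07, 62G20, 49J30, 26E10.

*Key words and phrases.* Optimal recovery, compactness of support, Denjoy–Carleman class, Gevrey class, Fuller's problem, Bahadur risk.

**Abstract**

We minimize the $L_2$-norm of a function with a given value at the origin over the class defined by $|\prod_{i\le k}(1-a_i^{-2}D^2)x|\le1$, $k=0,1,\dots$ For Hölder classes the analogous solution, which is the minimax kernel, is known to have compact support. Assuming that $a_k/k$ is non-decreasing, we prove that our solution has compact support if and only if $\sum k/a_k<\infty$. The Denjoy–Carleman condition $\sum 1/a_k<\infty$ is therefore not sufficient, and on the Gevrey scale $a_k=k^s$ the critical index is 2 rather than 1. We also estimate the decay of the solution on this scale and give an application to the minimax Bahadur risk.

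## 1. INTRODUCTION

In many nonparametric problems the exact asymptotics of the minimax risk over a convex symmetric class $\Sigma$ is determined by the optimization problem

$$\|x\|_2\to\inf,\qquad x\in\Sigma,\qquad x(0)=c. \tag{1}$$

Its value gives the exact constant, and its solution $x_*$ is, up to a factor, the optimal kernel. See Korostelev (1993) and Donoho (1994a) for the supremum norm loss, and Korostelev (1996) for the Bahadur risk.

Leonov (1995) showed that $x_*$ has compact support for Hölder classes of any smoothness $\beta>1$. For $\beta=2$ this goes back to Fuller (1960), and the proof develops a scaling argument of Zelikin and Borisov (1991). For later statistical uses of the result see Gaïffas (2005) and Rohde (2009). Self-similar solutions of Fuller's problem of arbitrary finite order were counted by Borisov (1996). Bernis (1984) proved compactness of the support for a family of nonlinear equations of finite order.

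Thus, at any finite smoothness, the best estimator ignores distant observations completely. For a quasi-analytic class this is impossible. It is natural to ask where the transition takes place. The obvious guess is that $x_*$ has compact support as soon as some admissible function has. We show that this guess is wrong and find the correct condition.

Let $0<a_1\le a_2\le\dots$, $\sum a_k^{-2}<\infty$, and $D=d/dt$. Put

$$L_k=1-a_k^{-2}D^2,\qquad x_0=x,\qquad x_k=L_1\cdots L_kx,$$

$$\Sigma(a)=\{x\in C^\infty(\mathbb R):\ |x_k(t)|\le1\ \text{ for all } t \text{ and all } k\ge0\}.$$

These are classes of convolutions with a symmetric totally positive kernel, which are classical in approximation theory (Hirschman and Widder (1955), Pinkus (1985)). The class $\Sigma(a)$ contains non-zero compactly supported functions if and only if $\sum1/a_k<\infty$. For $a_k=k^s$ it lies between two balls of the Gevrey class of order $s$.

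Our main result concerns problem (1) with $\Sigma=\Sigma(a)$ and any $0<c<1$. *If $a_k/k$ is non-decreasing, then $x_*$ has compact support if and only if*

$$\sum_{k=1}^\infty \frac{k}{a_k}<\infty. \tag{2}$$

The monotonicity of $a_k/k$ is a usual regularity assumption for Denjoy–Carleman classes, and we need it only for the necessity of (2). As far as we know, neither implication was known.

No scaling symmetry is available here. Sufficiency is proved by a weighted energy estimate, in the spirit of Bernis (1984). Necessity is a uniqueness theorem inside a class which is not quasi-analytic. We show that at every point $t$ the sequence $x_0(t),x_1(t),\dots$ formed from the solution has at most two sign changes, and that this property limits the speed of decay.

Several tools are borrowed. Counting zeros around a feedback loop is due to Mallet-Paret and Smith (1990), and zero counting was combined with reflections by Chen and Matano (1989). That signs of even derivatives can force analyticity was shown by Widder (1942). We also use an almost analytic extension (see Dyn'kin (1993)) and the computation behind Littlewood's lemma (Titchmarsh (1939), §3.8).

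Section 2 contains the basic properties of the class and the optimality conditions. The criterion and the decay estimates are proved in Section 3. Section 4 gives the statistical application.

## 2. REMARKS ON THE CLASS $\Sigma(a)$ AND ON OPTIMAL CONTROL

Let $\alpha_1,\alpha_2,\dots$ be the sequence $a_1,-a_1,a_2,-a_2,\dots$ On bounded functions, $R_i=(1+D/\alpha_i)^{-1}$ is the convolution with a one-sided exponential probability density, and $L_k^{-1}$ is the convolution with $\frac12a_ke^{-a_k|t|}$. Let $G_k$ be the probability density with Fourier transform $\prod_{i>k}(1+\xi^2/a_i^2)^{-1}$, and let $G=G_0$. These densities are even, positive and bounded. They form an approximate identity as $k\to\infty$.

Taking a weak-$*$ limit point $u$ of the functions $x_k$, we find that

$$\Sigma(a)=\{G*u:\ \|u\|_\infty\le1\},\qquad x_k=G_k*u.$$

So (1) is an analogue of Fuller's problem with control $u$, in which the finite chain of integrators is replaced by an infinite chain of filters. The form of $L_{k+1}^{-1}$ and the identity $DR_i=\alpha_i(1-R_i)$ give

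$$|x_k'|\le a_{k+1},\qquad |x^{(j)}|\le2^j|\alpha_1\cdots\alpha_j|. \tag{3}$$

If $\sum1/a_k=\infty$, then (3) and the Denjoy–Carleman theorem exclude non-zero functions with compact support. If $\sum 1/a_k<\infty$, convolve $(1-|t|/R)_+$ with the compactly supported density whose Fourier transform is $\prod\operatorname{sinc}^2(2\xi/a_k)$, where $\operatorname{sinc}y=\sin y/y$. Since $(1+y^2/4)\operatorname{sinc}^2y\le1$, the result belongs to $\Sigma(a)$. Its value at 0 tends to 1 as $R\to\infty$. In this case, therefore, (1) has compactly supported admissible functions for every $c\in(0,1)$.

For $a_k=k^s$, (3) gives $|x^{(j)}|\le K^jj!^s$ with some $K=K(s)$. Conversely, the coefficient of $D^{2j}$ in $L_1\cdots L_k$ is at most $K^jj!^{-2s}$ in modulus, so the bounds $|x^{(j)}|\le\frac12\delta^jj!^s$ with small $\delta$ imply $x\in\Sigma(a)$.

From now on $\Sigma=\Sigma(a)$ and $0<c<1$.

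**LEMMA 1.** *Problem (1) has a unique solution $x_*=G*u$. It is even, and $\|x_*\|_\infty=c$. For some $\lambda>0$ it is the unique minimizer over $\Sigma$ of*

$$F(f)=\tfrac12\|f\|_2^2-\lambda f(0).$$

*The bounded function $p=\lambda G-G*x_*$ satisfies $pu=|p|$ a.e. The numbers $\lambda$ are bounded for $c\le1/2$.*

*Proof.* A multiple of $G*1_{[-R,R]}$ is admissible for large $R$. Existence follows from (3) and Fatou's lemma, and uniqueness and symmetry follow from strict convexity. If $|x_*(t)|>c$, then $c\,x_*(t+\cdot)/x_*(t)$ is admissible and has a smaller norm, which is impossible.

The minimum of $\frac12\|x\|_2^2$ is a finite convex function of $c\in(-1,1)$ which vanishes only at 0. Let $\lambda$ be a subgradient at $c$. Every $f\in\Sigma\cap L_2$ has $|f(0)|<1$, so the assertions on $F$ and $\lambda$ follow.

For $v\in L_1$ we have

$$\int pv=\lambda\,(G*v)(0)-\int x_*\,(G*v). \tag{4}$$

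Hence optimality gives $\int p(\tilde u-u)\le0$ whenever $|\tilde u|\le1$ and $\tilde u-u$ has compact support. This means that $pu=|p|$ a.e. □

The following heuristic explains (2) and is not used in the proofs. Suppose that locally $x_*\approx\operatorname{Re}e^{(-\gamma+i\omega)t}$ with $\omega\approx a_k$. Each of $L_1,\dots,L_k$ turns the phase by about $\gamma/\omega$, while the optimality conditions require a total turn by an odd multiple of $\pi$. The slowest mode thus has $1/\gamma\asymp k/a_k$. The difficulty in the necessity part is to exclude the faster modes.

## 3. MAIN RESULTS

In this section $x=x_*$, and $C$ denotes absolute constants. Put

$$\tau(N)=\sup\{t\ge0:\ |x(t)|\ge e^{-N}\},\qquad T=\lim_{N\to\infty}\tau(N),$$

where $\sup\emptyset=0$. Each $\tau(N)$ is finite, since $x$ is Lipschitz and square integrable. The support of $x$ is compact if and only if $T<\infty$.

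The proof has four steps.

(A) The increments of $\tau$ are bounded from above (Lemma 2).

(B) The sequence $x_k(t)$ has at most two sign changes (Lemma 3).

(C) This property bounds the increments of $\tau$ from below (Lemmas 4 and 5).

(D) The two bounds are summed (Theorems 1 and 2).

We use two classical inequalities for a bounded Lipschitz function $f$. If its spectrum lies in $[-\omega,\omega]$, then $\|f'\|_\infty\le\omega\|f\|_\infty$ (Bernstein). If its spectrum does not meet $(-\omega,\omega)$, then $\|f\|_\infty\le\frac{\pi}{2\omega}\|f'\|_\infty$ (Bohr; see Hörmander (1954)).

When $\sum1/a_k<\infty$, put

$$M(\omega)=\sum_k\log(1+\omega/a_k).$$

This function is increasing and concave, $M(0)=0$, and $M(\omega)=o(\omega)$ at infinity. Define $\omega_N$ by $M(\omega_N)=N$.

**LEMMA 2.** *Let $\sum1/a_k<\infty$. Then for all $N\ge N_0$*

$$\tau(80N)\le\tau(40N)+CN^2/\omega_N .$$

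*The number $N_0$ depends on $(a_k)$ and $c$, and can be taken the same for all $c\le1/2$.*

*Proof.* Put $\omega=\omega_N$ and $\gamma=\kappa\omega/N$, where the absolute constant $\kappa\le1/20$ is chosen below. Also put

$$m=\lceil40N\rceil,\qquad t_1=\tau(40N)+2m^2/\omega .$$

For $s\ge t_1$ let $w(t)=1/\cosh\gamma(t-s)$. Cauchy's estimate on circles of radius $1/\gamma$ gives $|w^{(j)}|\le6\,j!\,\gamma^jw$.

*Step 1: an energy inequality.* For a finite set $I$ of indices write $R_I=\prod_{i\in I}R_i$ and $\alpha_I=\prod_{i\in I}\alpha_i$. By Leibniz' rule,

$$L_1\cdots L_k(wx)=\sum_{I\subset\{1,\dots,2k\}}\alpha_I^{-1}\,w^{(|I|)}\,R_Ix_k. \tag{5}$$

Concavity gives $M(\gamma y)\le N+\kappa y$. Therefore

$$6\sum_I\frac{|I|!\,\gamma^{|I|}}{|\alpha_I|}=6\int_0^\infty e^{-y+2M(\gamma y)}dy\le12e^{2N}. \tag{6}$$

So as $k\to\infty$ the right-hand side of (5) converges in $L_1$ to a function $v$ such that $G*v=wx$ and

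$$|v-wu|\le Qw,\qquad Q(t)=6\sum_{I\ne\emptyset}\frac{|I|!\,\gamma^{|I|}}{|\alpha_I|}\,|R_Iu(t)|\le12e^{2N}.$$

From (4) and $pu=|p|$ we obtain

$$\int wx^2\le\lambda c\,w(0)+\int|p|\,w\,(Q-1). \tag{7}$$

*Step 2: $Q\le1$ on $[t_1,\infty)$.* Let

$$\theta(r)=\operatorname{sinc}^m(\omega r/m),\qquad \rho(r)=(1+\omega|r|/m^2)^m,\qquad \psi(r)=\theta(r)\operatorname{sinc}(\omega r)\frac{\sin3\omega r}{\pi r}.$$

Then $\rho(r+r')\le\rho(r)\rho(r')$ and $|\theta|\rho\le(1+1/m)^m\le e$. Hence $\int|\psi|\rho\le C$. The Fourier transform of $\psi$ equals 1 on $[-\omega,\omega]$ and vanishes outside $[-5\omega,5\omega]$. Write $u=u^l+u^h$ with $u^l=\psi*u$.

We have $\|u^h\|_\infty\le C$, and the spectrum of $u^h$ does not meet $(-\omega,\omega)$. On functions with this property, Bohr's inequality and $DR_i=\alpha_i(1-R_i)$ show that the operator $R_i/\alpha_i$ has norm at most $r_i=\min(1/|\alpha_i|,\pi/\omega)$. Moreover,

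$$\sum_i r_i\le\frac{2\pi}{\log 2}\,\frac{M(\omega)}{\omega}\le\frac{10N}\omega .$$

The contribution of $u^h$ to $Q$ is thus at most $C\sum_{j\ge1}(10\kappa)^j$. We fix $\kappa$ so that this is at most $1/2$.

To treat $u^l$, fix $t\ge t_1$ and put $\|f\|_*=\sup_r|f(t+r)|/\rho(r)$. If $t+r\le\tau(40N)$, then $\rho(r)\ge3^m$. Hence $\|x\|_*\le e^{-40N}$ and $\|\psi*x\|_*\le Ce^{-40N}$.

Let $f$ be bounded with spectrum in $[-5\omega,5\omega]$. Bernstein's inequality for the function $r'\mapsto f(t+r+r')\theta(r')$, used at $r'=0$, gives

$$\|f'\|_*\le6e\omega\|f\|_*\le17\omega\|f\|_*.$$

Now $R_Iu^l$ is the pointwise limit of $\prod_{i\le2k,\ i\notin I}(1+D/\alpha_i)(\psi*x)$. Consequently

$$|R_Iu^l(t)|\le Ce^{-40N+2M(17\omega)}\le Ce^{-6N}.$$

By (6), the contribution of $u^l$ to $Q(t)$ is at most $Ce^{-4N}$, which is at most $1/2$ for large $N$.

*Step 3.* We have $w(t)\le2e^{-\gamma|t-s|}$, and $\gamma\to\infty$ as $N\to\infty$. Thus (7) and Step 2 give, for large $N$,

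$$\int wx^2\le\big(2\lambda+24e^{2N}\|p\|_\infty/\gamma\big)e^{-\gamma(s-t_1)}\le e^{3N-\gamma(s-t_1)}.$$

Suppose that $|x(s)|\ge e^{-80N}$. By (3), $|x|\ge\frac12e^{-80N}$ within distance $e^{-80N}/(2a_1)$ of $s$. On this interval $w\ge1/2$, because $\gamma\le\omega\le a_1e^N$. So $\int wx^2\ge e^{-241N}$ for large $N$, and therefore $s\le t_1+244N/\gamma$. This is the required bound. Uniformity in $c$ follows from Lemma 1. □

Sign changes are always counted with zero values omitted.

**LEMMA 3.** *For every $t$, the sequence $x_0(t),x_1(t),x_2(t),\dots$ has at most two sign changes.*

*Proof. Step 1: an approximating problem.* Let $H(v)=\int_0^v\operatorname{artanh}r\,dr$ for $|v|\le1$, so that $0\le H\le\log2$. On the circle $\mathbb R/2n\mathbb Z$, minimize

$$\tfrac12\int f^2-\lambda f(0)+n^{-2}\int H(v),\qquad L_1\cdots L_nf=v,\quad |v|\le1 .$$

This convex problem has a solution, which satisfies

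$$v=\tanh(n^2q),\qquad L_1\cdots L_nq=\lambda\delta_0-f. \tag{8}$$

Write $f_k=L_1\cdots L_kf$ and $q_k=L_1\cdots L_kq$. On $(0,2n)$ the vector $(f_k,f_k',q_k,q_k')_{k<n}$ is a bounded solution of an analytic autonomous system. Hence its components extend analytically past both ends of this interval. No $f_k$ with $k\le n$ vanishes identically, since otherwise $f=v=q=0$, contrary to (8).

We claim that $f\to x$ as $n\to\infty$, locally uniformly with all derivatives. By the bounds (3), every subsequence has a limit point $\tilde x\in\Sigma$. Let $|\tilde u|\le1$ have compact support, and use its periodization as a competitor. In Fourier series the first two terms of the functional are Riemann sums, which converge to $F(G*\tilde u)$. The third term tends to 0. By Fatou's lemma, $F(\tilde x)\le F(G*\tilde u)$.

Such functions $G*\tilde u$ approximate $x$ both in $L_2$ and uniformly. Indeed, let $K$ be a Schwartz probability density with compactly supported Fourier transform. Then $K=G*K_1$ with $K_1$ Schwartz, so $u*K=x*K_1\in L_2$. It remains to truncate $u*K$ and let $K$ tend to $\delta_0$. Thus $F(\tilde x)\le F(x)$, and $\tilde x=x$.

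The presence of three sign changes is an open condition. So it suffices to prove the assertion for $f_0(t),\dots,f_n(t)$ at a point $t\notin n\mathbb Z$ where none of these numbers is zero.

*Step 2: reflection about $t$.* For a function $g$ on the circle put $g^\circ(s)=g(t+s)+g(t-s)$. Let $Z(g)$ be the number of sign changes of $g^\circ$ on $[0,n]$. It is finite for the piecewise analytic functions considered here.

Let $g\in C^2$ and $h=L_kg$. Unless $g^\circ\equiv0$, choose $Z(g)+1$ components of $\{g^\circ\ne0\}\cap[0,n]$ with alternating signs. In each of them choose a point where $|g^\circ|$ is maximal. Since $g^\circ$ is even about 0 and about $n$, these points are local extrema on the circle. At each of them $h^\circ=L_kg^\circ$ has the same strict sign as $g^\circ$. Hence $Z(h)\ge Z(g)$.

If in addition $g(t)h(t)<0$, we take the first component to be the one containing 0. The point 0 can then be added to the alternating sequence for $h^\circ$, so $Z(h)\ge Z(g)+1$.

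Let $\nu$ be the number of sign changes of $f_0(t),\dots,f_n(t)$. The preceding remarks give

$$Z(f)+\nu\le Z(v),\qquad Z(q)\le Z(q_{n-1}).$$

The equation $L_nq_{n-1}^\circ=-f^\circ$ holds on $[0,n]$ except at one interior point. So the same argument applies to it after deleting at most one of the chosen points. This gives $Z(q_{n-1})\le Z(f)+2$.

Finally, $\tanh A+\tanh B$ has the sign of $A+B$, so $Z(v)=Z(q)$. Altogether $Z(f)+\nu\le Z(f)+2$. □

To use Lemma 3 we continue $x$ approximately into the complex plane. Define even entire functions $\varphi_k$ by

$$\varphi_0(y)=\cos a_1y,\qquad \varphi_k''+a_{k+1}^2\varphi_k=a_k^2\varphi_{k-1},\quad \varphi_k(0)=\varphi_k'(0)=0\quad(k\ge1). \tag{9}$$

The leading term of $\varphi_k$ at 0 is a positive multiple of $y^{2k}$. These functions obey Descartes' rule of signs on an interval which does not shrink as their number grows.

**LEMMA 4.** *Let $a_k\le k$ for $k\le n+1$. Then the number of sign changes of $\sum_{k=0}^nb_k\varphi_k$ on $(0,1/17]$ does not exceed that of the real sequence $b_0,\dots,b_n$.*

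*Proof.* We first show that the Wronskians $W_k=W(\varphi_0,\dots,\varphi_k)$, $k\le n$, do not vanish on $(0,1/17]$. Suppose that $W_{j-1}(y)=0$. Then some non-trivial combination $g$ of $\varphi_0,\dots,\varphi_{j-1}$ has zeros of order at least $j$ at $\pm y$. It satisfies $\prod_{i\le j}(D^2+a_i^2)g=0$.

Multiply this equation by $g$, integrate by parts over $[-y,y]$, and extend $g$ by zero outside this interval. We get

$$\int\prod_{i\le j}(\xi^2-a_i^2)\,|\hat g(\xi)|^2d\xi=0. \tag{10}$$

Considering $|\xi|\ge2j$ and $|\xi|<2j$ separately, we see that

$$\prod_{i\le j}(\xi^2-a_i^2)\ge(3/4)^j\xi^{2j}-(3^j+1)j^{2j}.$$

Taylor's formula at $-y$ gives

$$\|g\|_2\le\frac{(2y)^j}{j!}\|g^{(j)}\|_2\le(3j)^{-j}\|g^{(j)}\|_2.$$

Since $(27/4)^j>3^j+1$, the integral in (10) is positive, a contradiction. The Wronskians are positive near 0, and hence on the whole interval.

The rest is the standard argument for Chebyshev systems (Karlin (1968)). Let $g=\sum b_k\varphi_k$ and $g_k=W(\varphi_0,\dots,\varphi_{k-1},g)/W_k$. Then $g_0=g/\varphi_0$, $g_n=b_n$ and $g_k(0+)=b_k$. Jacobi's identity for Wronskians, with $W_{-1}=1$, gives

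$$g_k(y)=b_k+\int_0^y\frac{W_{k-1}W_{k+1}}{W_k^2}\,g_{k+1}.$$

By downward induction, the sign of $g_k$ near 0 is that of the first non-zero number among $b_k,\dots,b_n$. Also, $g_k$ has at most one more sign change than $g_{k+1}$. It can have more than $g_{k+1}$ only if $b_k$ and the initial sign of $g_{k+1}$ are opposite. The lemma follows. □

Put $d_n=\min_{k\le n+1}k/a_k$.

**LEMMA 5.** *There are absolute constants $B\in\mathbb N$, $B\ge 2$, and $\delta>0$ such that for all integers $n\ge\log(1/c)$*

$$\tau(Bn)-\tau(n)\ge\delta\,n\,d_n.$$

*Proof.* We use only the inclusion $x\in\Sigma$ and Lemma 3. After a change of the time scale we may therefore assume that $d_n=1$, so that $a_k\le k$ for $k\le n+1$.

*Step 1: the extension.* Put

$$V(t,y)=\sum_{k=0}^n\varphi_k(y)x_k(t),\qquad U(t,y)=\int_0^yV_t(t,r)\,dr,\qquad X=V+iU.$$

Then $X(t,0)=x(t)$. Since $x_k''=a_{k+1}^2(x_k-x_{k+1})$, equation (9) makes the Laplacian telescope:

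$$V_{tt}+V_{yy}=-a_{n+1}^2\varphi_nx_{n+1}.$$

From the formula

$$\varphi_k(y)=a_k^2\int_0^y\frac{\sin a_{k+1}(y-r)}{a_{k+1}}\,\varphi_{k-1}(r)\,dr$$

we get $|\varphi_k(y)|\le k!^2|y|^{2k}/(2k)!$ for real $y$. For complex $y$ the same bound holds with the additional factor $e^{(k+1)|y|}$. Consequently, for $y\ge0$,

$$|X_t+iX_y|=\Big|\int_0^y(V_{tt}+V_{yy})\,dr\Big|\le y^{2n+1}. \tag{11}$$

By the complex bound and (3), the entire function $X(t,\cdot)$ is bounded by $C$ in the disc $|y|\le1/2$.

Let $P_t(z)=\sum_{j\le2n}x^{(j)}(t)z^j/j!$. By (11), $P_t(iy)$ is the Taylor polynomial of $X(t,\cdot)$ of order $2n$. Hence $|X(t,y)-P_t(iy)|\le C(2y)^{2n+1}$ for $0\le y\le1/4$. By (3), also $|x(t+y)-P_t(y)|\le(2y)^{2n+1}$.

Fix a sufficiently large absolute integer $B\ge12$, and put $\epsilon=\frac12e^{-B/2}$ and $\eta=(2\epsilon)^{2n}=e^{-Bn}$. Then $\epsilon<1/17$, and for $0\le y\le\epsilon$

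$$|X_t+iX_y|\le\eta,\qquad|X(t,y)-P_t(iy)|\le\eta,\qquad|x(t+y)-P_t(y)|\le\eta. \tag{12}$$

*Step 2: a logarithmic mean with bounded derivative.* Define

$$\Psi=\big((|V|+\eta)^2+U^2\big)^{1/2},\qquad \Lambda(t)=\frac1\epsilon\int_0^\epsilon\log\Psi(t,y)\,dy.$$

The function $\Lambda$ is locally Lipschitz. We claim that

$$|\Lambda'(t)|\le3\pi/\epsilon+1\quad\text{a.e.} \tag{13}$$

The point is that this bound does not depend on $n$.

Suppose first that $V(t,\cdot)\not\equiv0$. Then it has finitely many zeros in $[0,\epsilon]$, and we may differentiate under the integral sign. By Lemmas 3 and 4, $[0,\epsilon]$ splits into at most three intervals, on each of which $\sigma V(t,\cdot)\ge0$ with a fixed $\sigma=\pm1$. On such an interval, away from the zeros of $V$, we have $\Psi=|X+\sigma\eta|\ge\eta$. By (12),

$$\partial_t\log\Psi=\operatorname{Re}\frac{X_t}{X+\sigma\eta}=\partial_y\arg(X+\sigma\eta)+\vartheta,\qquad|\vartheta|\le1 .$$

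On the whole interval, $X+\sigma\eta$ stays in the half-plane $\sigma\operatorname{Re}z>0$. Its argument therefore changes by less than $\pi$. This gives (13) at such $t$.

If $V(t,\cdot)\equiv0$, then $x(t)=0$. The isolated zeros of $x$ form a countable set. At every other zero all derivatives of $x$ vanish, and then $\Lambda'(t)=0$. So (13) is proved.

*Step 3: the values at the ends.* By (12),

$$\tfrac12|P_t(iy)|\le\Psi(t,y)\le|P_t(iy)|+2\eta .$$

For complex $\zeta$ with $|\zeta|=r>0$ we have

$$\int_0^1\log|1-s\zeta|\,ds\ge\int_0^1\log|1-sr|\,ds=\frac{(r-1)\log|r-1|}{r}-1\ge-2 .$$

At $t=\tau(n)$ we have $|P_t(0)|=e^{-n}$. Factoring $P_t$ into at most $2n$ linear factors, we obtain

$$\Lambda(\tau(n))\ge-n-4n-\log2\ge-6n .$$

At $t=\tau(Bn)$, (12) gives $|P_t|\le2\eta$ on $[0,\epsilon]$. By Bernstein's lemma, a polynomial of degree at most $d$ which is bounded by 1 on $[-1,1]$ is bounded at $z\in\mathbb C$ by $(|z|+|z^2-1|^{1/2})^d$. Hence $|P_t(iy)|\le2\eta\cdot5^{2n}$ for $0\le y\le\epsilon$, and

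$$\Lambda(\tau(Bn))\le\log(4\eta\cdot25^n)\le(5-B)n\le-7n .$$

Together with (13), these two bounds prove the lemma with $\delta=(3\pi/\epsilon+1)^{-1}$. □

**THEOREM 1.** *Let $0<a_1\le a_2\le\dots$, $\sum a_k^{-2}<\infty$ and $0<c<1$. Let $x_*$ be the solution of (1) for $\Sigma=\Sigma(a)$.*

*(a) If $\sum k/a_k<\infty$, then $x_*$ has compact support.*

*(b) If $\sum_n\min_{k\le n}(k/a_k)=\infty$, then the support of $x_*$ is unbounded.*

*In particular, if $a_k/k$ is non-decreasing, then $x_*$ has compact support if and only if $\sum k/a_k<\infty$.*

*Proof.* (a) Let $\nu(r)$ be the number of $k$ with $a_k\le r$. Then

$$\frac{M(\omega)}\omega=\int_0^\infty\frac{\nu(r)}r\,\frac{dr}{r+\omega}.$$

By Hilbert's inequality, the integral operator with kernel $1/(r+\omega)$ has norm $\pi$ in $L_2(0,\infty)$. Therefore

$$\frac34\sum_{j\ge1}\frac{4^j}{\omega_{2^j}}\le\int_0^\infty\frac{M(\omega)^2}{\omega^2}\,d\omega\le\pi^2\int_0^\infty\frac{\nu(r)^2}{r^2}\,dr=\pi^2\sum_k\frac{2k-1}{a_k}<\infty .$$

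Summing the inequality of Lemma 2 over $N=2^j\ge N_0$, we get $T<\infty$.

(b) The sequence $d_n$ is non-increasing and not summable. By Cauchy's condensation test, $\sum_jB^jd_{B^j}=\infty$. Summing the inequality of Lemma 5 over large $n=B^j$, we get $T=\infty$. □

On the Gevrey scale the bounds of Lemmas 2 and 5 are of the same order. Put $A(t)=\sup_{r\ge t}|x_*(r)|$.

**THEOREM 2.** *Let the non-decreasing sequence $a_k$ satisfy $a_k\asymp k^s$ with $s>1$, and let $0<c<1$.*

*(a) If $1<s<2$, then $\log(1/A(t))\asymp t^{1/(2-s)}$ as $t\to\infty$.*

*(b) If $s=2$, then $\log\log(1/A(t))\asymp t$ as $t\to\infty$.*

*(c) If $s>2$, then $T<\infty$ and $\log(1/A(t))\asymp(T-t)^{-1/(s-2)}$ as $t\uparrow T$. Moreover, $T\asymp(\log(1/c))^{2-s}$ as $c\to0$.*

*Proof.* Here $M(\omega)\asymp\omega^{1/s}$ for large $\omega$, and $d_n\asymp n^{1-s}$. So both $N^2/\omega_N$ and $Nd_N$ are of order $N^{2-s}$. Summing Lemmas 2 and 5 along geometric progressions, we obtain in the three cases

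$$\tau(N)\asymp N^{2-s},\qquad\tau(N)\asymp\log N,\qquad T-\tau(N)\asymp N^{2-s}.$$

For $t>0$, the inequality $A(t)\ge e^{-N}$ is equivalent to $t\le\tau(N)$. This gives the estimates of $A$.

For the upper bound on $T$, start the summation of Lemma 2 at $N=\frac1{41}\log(1/c)$. For this $N$ we have $\tau(40N)=0$ by Lemma 1. For the lower bound, use Lemma 5 with $n=\lceil\log(1/c)\rceil$. □

**Remark 1.** The criterion distinguishes logarithmic factors. For $a_k=k^2\log^b(k+1)$, $b\ge0$, the support is compact exactly when $b>1$.

**Remark 2.** We do not know whether (2) is necessary without a regularity assumption on $a_k$. Also, Lemma 3 uses the form of the constraint defining $\Sigma(a)$. We make no claim about other balls of the same Denjoy–Carleman class, such as those given by separate bounds on each derivative.

## 4. APPLICATION TO ESTIMATION WITH BAHADUR RISK

Suppose that we observe

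$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad|t|<R,$$

where $f\in\Sigma(a)$, $W$ is a standard Wiener process and $0<R\le\infty$. The minimax Bahadur risk for estimating $f(0)$ is

$$r_\varepsilon(c,R)=\inf_{\hat f}\ \sup_{f\in\Sigma(a)}\ \varepsilon^2\log P_f\big(|\hat f-f(0)|\ge c\big).$$

Theorem 1 decides whether a bounded window of observations can be as good as the whole line.

**THEOREM 3.** *Let $a_k/k$ be non-decreasing, $\sum1/a_k<\infty$ and $0<c<1$. Then*

$$\lim_{\varepsilon\to0}r_\varepsilon(c,\infty)=-\tfrac12\|x_*\|_2^2 .$$

*The risk $r_\varepsilon(c,R)$ has the same limit if and only if $R\ge T$. Such a finite $R$ exists if and only if $\sum k/a_k<\infty$.*

*Proof.* The reduction to (1) is the usual one (Donoho (1994b), Korostelev (1996)). Let $\bar\Phi$ be the standard normal tail function. Testing $x_*$ against $-x_*$ shows that the maximal error probability of any estimator is at least $\bar\Phi(\|x_*\|_{L_2(-R,R)}/\varepsilon)$. Hence

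$$\liminf_{\varepsilon\to0}r_\varepsilon(c,R)\ge-\frac12\int_{-R}^Rx_*^2 .$$

For $R<T$ the right-hand side is strictly greater than $-\frac12\|x_*\|_2^2$.

Now let $R\ge T$, and take $\hat f=\lambda^{-1}\int x_*\,dY$. Lemma 2 gives $\tau(N)=o(N)$, so $x_*$ and $p$ are integrable. Then (4) holds for all bounded $v$. For $f=G*v$ with $|v|\le1$, the absolute value of the bias is

$$\lambda^{-1}\Big|\int pv\Big|\le\lambda^{-1}\int pu=c-\lambda^{-1}\|x_*\|_2^2 .$$

The standard deviation of $\hat f$ is $\varepsilon\lambda^{-1}\|x_*\|_2$.So the error probability is at most $2\bar\Phi(\|x_*\|_2/\varepsilon)$, which matches the lower bound. The last assertion is Theorem 1. □

In particular, for $a_k=k^s$ with $1<s\le2$, restricting the observations to any bounded window strictly worsens the minimax exponent. This happens although the class contains compactly supported functions with every value $c\in(0,1)$ at the origin.
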